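\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Worst-Case Error Margin of Linear Quadratic\\ Dual Control Has Order $\beta^{-5/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certainty equivalence control based on least squares with forgetting is studied for plants of arbitrary dimension whose Riccati matrix $Q$ is bounded by $\beta^2I$. Rantzer proved a gain bound for this controller, assuming that the estimation error stays below a level of order $\beta^{-4}$. We show that the largest admissible level has order $\beta^{-5/2}$.

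A dimension-free gain bound holds at the level $\beta^{-5/2}/20$, because each sample changes the estimate by a matrix of rank at most one. At the level $200\beta^{-5/2}$, for $\beta\ge4$ and identity regularization, the controller can make a bank of delay lines diverge while the perturbations entering the plant are arbitrarily small relative to the state. The example uses adversarial excitation, also on inputs that do not affect the plant.
\end{abstract}

\section{Introduction}
It has long been known that feedback gains which are stabilizing one at a time need not be stabilizing in sequence. The classical remedy is slow variation \cite{desoer,zames}, an idea that reappears in online learning as sequential strong stability \cite{cohen}. However, a least squares estimate need not vary slowly. Instability and bursting of adaptive loops under small disturbances and poor excitation were studied in \cite{egardt}, \cite{anderson} and \cite{xu}.

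More recent work has asked how accurate a model must be for certainty equivalence design. Perturbation bounds were derived in \cite{mania} and \cite{simchowitz}, while \cite{perdomo} admits errors up to $1/(229\|P\|^3)$, where $P$ solves the Riccati equation. For gains updated at every step by a projected least mean squares estimator, \cite{bartos} proves finite $\ell_2$-gain when the parameter set is sufficiently small. The closest work is that of Rantzer \cite{rantzer23,rantzer24}, who treats least squares with forgetting for all plants with Riccati matrix bounded by $\beta^2I$. His gain bound is independent of dimension and admits errors of order $\beta^{-4}$. We know of no published improvement of this order, and of no matching example.

This paper shows that the correct order, in the worst case over plants of all dimensions, is $\beta^{-5/2}$. The sufficient condition uses that the increments of the estimate have low rank, although they need not be small. Necessity is shown by trajectories of the adaptive controller itself, with estimates computed from its own data and with adversarial disturbances and excitation.

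\section{Notation}
For vectors, $|x|_P^2=x^\top Px$ and $(x,u)$ is the stacked column vector. Unit coordinate vectors are written $e_j$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. For a sequence $v$ we put $\|v\|_R^2=\sum_t|v_t|_R^2$, and drop the subscript when $R=I$.

\section{The Riccati Equation}
Let $M=[A\;\;B]$ be stabilizable and write $z=(x,u)$. The minimum of $\sum_{t\ge0}|z_t|^2$ subject to $x_{t+1}=Mz_t$ is $|x_0|_P^2$. It is attained by $u=Kx$, where $P\succeq I$ and
\begin{align*}
 Q=I+M^\top PM,\qquad R=Q^{uu},\qquad K=-R^{-1}Q^{ux},\qquad P=Q^{xx}-Q^{xu}R^{-1}Q^{ux}.
\end{align*}
Put $A_K=A+BK$. The corresponding matrices for another model $M'$ are primed. Completion of squares gives, for all $z=(x,u)$ and $\zeta=(\xi,\omega)$,
\begin{align}
 \zeta^\top z+(M\zeta)^\top PMz=\xi^\top Px+(\omega-K\xi)^\top R(u-Kx).
 \label{eq:square}
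\end{align}
In particular, if $x_{t+1}=Mz_t$ and $u_t=Kx_t+v_t$, then
\begin{align}
 |x_T|_P^2+\sum_{t=0}^{T-1}|z_t|^2=|x_0|_P^2+\sum_{t=0}^{T-1}|v_t|_R^2 .
 \label{eq:energy}
\end{align}
Following \cite{rantzer23}, for $\beta>1$ let $\mathcal M_\beta$ be the set of stabilizable models, of any dimensions, with $Q\preceq\beta^2I$. Such models also have $P\preceq\beta^2I$.

\section{Problem formulation}
The plant and the controller of \cite{rantzer23} are
\begin{align}
 x_{t+1}&=Ax_t+Bu_t+w_t,& u_t&=K_tx_t+\epsilon_t,\label{eq:loop}\\
 \Sigma_{t+1}&=\lambda\Sigma_t+z_tz_t^\top,&
 \hat\Sigma_{t+1}&=\lambda\hat\Sigma_t+x_{t+1}z_t^\top,\label{eq:data}
\end{align}
where $\lambda\in(0,1)$, $\Sigma_0\succ0$, $\hat\Sigma_0=0$ and $\epsilon_t$ is an excitation signal. The gain $K_t$ comes from the data-driven Riccati equation of \cite{rantzer23}, which means that it is optimal for the estimate $M_t:=\hat\Sigma_t\Sigma_t^{-1}$. A \emph{run} is a solution of \eqref{eq:loop}--\eqref{eq:data} for $t\ge0$ in which every $M_t$ is stabilizable. By \eqref{eq:data}, the estimate has increments of rank at most one:
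\begin{align}
 M_{t+1}-M_t=(x_{t+1}-M_tz_t)\,z_t^\top\Sigma_{t+1}^{-1}.
 \label{eq:rankone}
\end{align}

Consider runs with $M\in\mathcal M_\beta$ and
\begin{align}
 \|M_t-M\|\le\rho\qquad\text{for all }t\ge t_0.
 \label{eq:error}
\end{align}
Corollary~2 in \cite{rantzer23} gives finite gain from $B\epsilon+w$ to $x$ when $2\beta^2\rho(\rho+2)<1/(\beta^2+1)$. This requires $\rho<\beta^{-4}/4$. \emph{How large can $\rho$ be before finite gain is lost?}

\section{Main Results}
The first theorem enlarges the admissible error by a factor of order $\beta^{3/2}$.

\begin{thm}\label{thm:upper}
Let $M\in\mathcal M_\beta$ and $\rho\le\beta^{-5/2}/20$. Then every run with \eqref{eq:error} satisfies, for all $T>t_0$,
\begin{align}
 \sum_{t=t_0}^{T-1}\left(|x_t|^2+|K_tx_t|^2\right)\le 8|x_{t_0}|_P^2+32\beta^4\sum_{t=t_0}^{T-1}|B\epsilon_t+w_t|^2 .
 \label{eq:gain}
\end{align}
If $B\epsilon_t+w_t=0$ for $t\ge t_0$, the factor $8$ can be replaced by $1+400\beta^5\rho^2$.
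\end{thm}

\begin{rmk}
The proof applies to any estimator with increments of rank at most one. It compares $K_t$ with a gain that is frozen on blocks of $J$ steps. The frozen gains contribute a loop gain of order $\beta^3\rho/\sqrt J$. The drift within a block has rank below $J$ and contributes order $\beta^2\rho\sqrt J$. The exponent $5/2$ comes from the balance $J\approx\beta$.
\end{rmk}

\begin{rmk}
The order $\beta^4$ in \eqref{eq:gain} cannot be reduced. The scalar plant $A=\sqrt{1-\beta^{-2}}$, $B=0$ belongs to $\mathcal M_\beta$ and has gain $1/(1-A)\ge\beta^2$ under every controller.
\end{rmk}

The second theorem shows that the exponent in Theorem~\ref{thm:upper} is the best possible.

\begin{thm}\label{thm:lower}
Let $\beta\ge4$, $\rho=200\beta^{-5/2}$, $\lambda\in(0,1)$ and $\Sigma_0=I$.
\begin{enumerate}
\item[(i)] There is a plant in $\mathcal M_\beta$, with nilpotent $A$ and at most $3\beta^3$ states, that for every $\eta>0$ has a run satisfying \eqref{eq:error} in which
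\begin{align*}
 |w_t|+|B\epsilon_t|\le\eta|x_t|\qquad\text{for all }t\ge t_0,
\end{align*}
while $|x_t|\to\infty$ exponentially.
\item[(ii)] For every $\Gamma>0$ there are a plant in $\mathcal M_\beta$, of dimension depending on $\Gamma$, a run satisfying \eqref{eq:error} and a time $T$ such that
\begin{align*}
 \sum_{t=t_0}^{T-1}|x_t|^2>\Gamma\Big(|x_{t_0}|_P^2+\sum_{t=t_0}^{T-1}\left(|w_t|^2+|\epsilon_t|^2\right)\Big).
\end{align*}
\end{enumerate}
\end{thm}

\begin{rmk}
The plants consist of uncoupled delay lines, so the optimal control is zero. The estimate wrongly predicts that pulses in one bank of lines will leak into the next bank, and the controller launches new pulses to cancel the leak. Rank one updates move the predicted leak from line to line, so every line responds to the same old pulses. The new pulses then play the same role for the following bank. For large $\beta$, each gain $K_t$ with $t\ge t_0$ would stabilize the plant if frozen, by Lemma~\ref{lem:compare} below.
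\end{rmk}

\begin{rmk}
The plants also have \emph{idle} inputs, meaning zero columns in $B$, and the recorded values of these inputs are nearly collinear with the states. In (i), the excitation of the idle inputs is not small. This is permitted in \cite[Corollary~2]{rantzer23} and in Theorem~\ref{thm:upper}, where only $B\epsilon+w$ is counted. Part (ii) shows that counting all of $\epsilon$ does not restore a dimension-free bound.
\end{rmk}

To combine the theorems, fix $\lambda\in(0,1)$ and $\Sigma_0=I$. Call $\rho$ \emph{admissible} if each plant in $\mathcal M_\beta$ has a finite $\gamma$ such that
\begin{align}
 \sum_{t=t_0}^{T-1}|x_t|^2\le\gamma^2\Big(|x_{t_0}|_P^2+\sum_{t=t_0}^{T-1}|B\epsilon_t+w_t|^2\Big)
 \label{eq:admissible}
\end{align}
for all $T>t_0\ge0$ and all runs satisfying \eqref{eq:error}.

\begin{cor}\label{cor:margin}
For $\beta\ge4$, the supremum $\rho_*(\beta)$ of the admissible levels satisfies
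\begin{align*}
 \tfrac1{20}\,\beta^{-5/2}\le\rho_*(\beta)\le200\,\beta^{-5/2}.
\end{align*}
\end{cor}

\section{Concluding remarks}
The robustness argument outlined in \cite{rantzer23} first selects $\rho$ and then restricts excitation and disturbances to enforce \eqref{eq:error}. Corollary~\ref{cor:margin} settles the first of these steps up to a constant factor, which we have not tried to optimize. The second step has not been addressed here. Moreover, the examples use at least order $\beta^3$ states and adversarial data. They do not rule out a larger margin in fixed dimension, or for a particular design of the excitation.

\begin{thebibliography}{99}
\bibitem{anderson} B.~D.~O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. \emph{Automatica}, 21(3):247--258, 1985.
\bibitem{bartos} M. Bartos, J. K\"ohler, F. D\"orfler and M.~N. Zeilinger. Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236, 2025.
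\bibitem{cohen} A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar. Online linear quadratic control. In \emph{International Conference on Machine Learning}, 2018.
\bibitem{desoer} C.~A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. \emph{Electronics Letters}, 6(11):339--340, 1970.
\bibitem{egardt} B. Egardt. \emph{Stability of Adaptive Controllers}. Springer, 1979.
\bibitem{mania} H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. \emph{Advances in Neural Information Processing Systems}, 32, 2019.
\bibitem{perdomo} J.~C. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. arXiv:2103.10620, 2021.
\bibitem{rantzer23} A. Rantzer. Linear quadratic dual control. arXiv:2312.06014, 2023.
\bibitem{rantzer24} A. Rantzer. A data-driven Riccati equation. In \emph{Learning for Dynamics and Control}, PMLR 242:504--513, 2024.
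\bibitem{simchowitz} M. Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. arXiv:2001.09576, 2020.
\bibitem{stanley} R.~P. Stanley. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. \emph{Annals of the New York Academy of Sciences}, 576:500--535, 1989.
\bibitem{xu} S. Xu and C. Li. On instability of LS-based self-tuning systems with bounded disturbances. arXiv:1901.02128, 2019.
\bibitem{zames} G. Zames and L.~Y. Wang. Local-global double algebras for slow $H^\infty$ adaptation: Part I. \emph{IEEE Transactions on Automatic Control}, 36(2):130--142, 1991.
\end{thebibliography}

\section{Appendix: Proofs}
\subsection{The gain bound}
The first lemma is contained in the proof of \cite[Theorem~1]{rantzer23}. We repeat the argument to fix the constants.

\begin{lem}\label{lem:compare}
Let $M\in\mathcal M_\beta$ and $\|M'-M\|\le\rho\le\beta^{-2}/20$. Then $M'$ is stabilizable, $\frac78Q\preceq Q'\preceq\frac98Q$, and $K'$ stabilizes $M$.
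\end{lem}
\begin{pf}
We have $|M'z|_P\le|Mz|_P+\beta\rho|z|$, $|Mz|_P\le\beta|z|$ and $\beta^2\rho(\rho+2)\le1/9$. Hence
\begin{align*}
 \tfrac89|z|^2+|M'z|_P^2\le|z|_Q^2 .
\end{align*}
With $z=(x,Kx)$, this shows that $K$ stabilizes $M'$ at cost at most $\frac98|x|_P^2$. So $P'\preceq\frac98P$, and the same inequality gives $Q'\preceq\frac98Q$. Now exchange $M$ and $M'$. This replaces $\beta^2$ by $\frac98\beta^2$ and $1/9$ by $1/8$, and gives the remaining claims.
\end{pf}

The next lemma measures the gain error in two ways. The spectral norm of the model error controls it along a whole trajectory, and the Frobenius norm controls it at a single time.

\begin{lem}\label{lem:sens}
Let $M$ and $M'=M+\Delta$ be stabilizable. Then, for every $x$,
\begin{align}
 \Big(\sum_{t\ge0}|(K-K')A_K^tx|_{R'}^2\Big)^{1/2}&\le\left(\|P\|+\|P'\|\right)\|\Delta\|\,|x|_P,\label{eq:sensA}\\
 |(K-K')x|_{R'}&\le\big(\|P\|^{1/2}+\|P'\|^{1/2}\big)\|\Delta\|_{\rm F}\,|x|_P.\label{eq:sensB}
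\end{align}
\end{lem}
\begin{pf}
Let $x_t=A_K^tx$ and $z_t=(x_t,Kx_t)$. For a finitely supported sequence $v$, define
\begin{align*}
 \xi_0=0,\qquad \zeta_t=(\xi_t,K'\xi_t+v_t),\qquad \xi_{t+1}=M'\zeta_t .
\end{align*}
These sequences decay exponentially, and \eqref{eq:energy} gives $\|z\|=|x|_P$ and $\|\zeta\|=\|v\|_{R'}$. Application of \eqref{eq:square} to each model gives
\begin{align*}
 \zeta_t^\top z_t+(\xi_{t+1}-\Delta\zeta_t)^\top Px_{t+1}&=\xi_t^\top Px_t,\\
 \zeta_t^\top z_t+\xi_{t+1}^\top P'(x_{t+1}+\Delta z_t)&=\xi_t^\top P'x_t+v_t^\top R'(K-K')x_t .
\end{align*}
Subtract and sum over $t$ to get
\begin{align}
 \sum_{t\ge0}v_t^\top R'(K-K')x_t=\sum_{t\ge0}\left(x_{t+1}^\top P\Delta\zeta_t+\xi_{t+1}^\top P'\Delta z_t\right).
 \label{eq:dual}
\end{align}
The right hand side is at most $(\|P\|+\|P'\|)\|\Delta\|\,|x|_P\|v\|_{R'}$. Maximization over $v$ proves \eqref{eq:sensA}.

Next let $|v_0|_{R'}=1$ and $v_t=0$ for $t\ge1$. For a finitely supported scalar sequence $h$ on $\mathbb Z$, the input $h_tv_0$ produces the convolutions $h*\xi$ and $h*\zeta$. Hence \eqref{eq:energy} gives $|(h*\xi)_t|_{P'}\le\|h\|$ for all $t$, and $\|h*\zeta\|=\|h\|$. Reversing the index of $h$ and passing to the limit, we get for every square summable $h$
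\begin{align*}
 \Big|\sum_{t\ge0}h_t\xi_{t+1}\Big|_{P'}^2\le\|h\|^2,\qquad
 \sum_{k\ge1}\Big|\sum_{t\ge0}h_{t+k}\zeta_t\Big|^2\le\|h\|^2 .
\end{align*}
Apply this to each coordinate of $z$ and add. The matrices $X=\sum_t\xi_{t+1}z_t^\top$ and $Z=\sum_tx_{t+1}\zeta_t^\top$ then satisfy
\begin{align*}
 \tr(X^\top P'X)\le|x|_P^2,\qquad
 \tr(Z^\top PZ)=\sum_{k\ge1}\Big\|\sum_{t\ge0}z_{t+k}\zeta_t^\top\Big\|_{\rm F}^2\le|x|_P^2,
\end{align*}
where the equality uses $P=\sum_{k\ge0}(A_K^k)^\top(I+K^\top K)A_K^k$. The right hand side of \eqref{eq:dual} equals $\tr[\Delta^\top(PZ+P'X)]$. The Cauchy--Schwarz inequality and maximization over $v_0$ give \eqref{eq:sensB}.
\end{pf}

Every stabilizable model belongs to some $\mathcal M_\beta$. So the two lemmas also show that the stabilizable models form an open set, on which the optimal gain is continuous.

\begin{pf*}{Proof of Theorem~\ref{thm:upper}.}
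Put $\delta=\beta^{5/2}\rho\le1/20$ and
\begin{align*}
 d_t=B\epsilon_t+w_t,\qquad v_t=(K_t-K)x_t,\qquad \bar z_t=(x_t,K_tx_t),
\end{align*}
so that $x_{t+1}=A_Kx_t+Bv_t+d_t$. Norms of these signals are taken over $t_0\le t<T$. We first claim that
\begin{align}
 \|\bar z\|\le|x_{t_0}|_P+\|v\|_R+2\beta^2\|d\|.
 \label{eq:nominal}
\end{align}
The response to $x_{t_0}$ and $v$ is bounded by \eqref{eq:energy}. The response $\zeta_t=(\xi_t,K\xi_t)$ to $d$ alone, with $d$ extended by zero, satisfies $|\xi_{t+1}|_P^2\le|\xi_t|_P^2-|\zeta_t|^2+2\xi_{t+1}^\top Pd_t$. Summation over $t\ge t_0$ gives $\|\zeta\|\le2\beta^2\|d\|$, and \eqref{eq:nominal} follows by superposition.

It remains to bound $v$. Lemma~\ref{lem:compare}, \eqref{eq:sensA} and $\frac{17}8\sqrt{8/7}<2.3$ give, for $s\ge t_0$ and every vector $\xi$,
\begin{align}
 \Big(\sum_{k\ge0}|(K_s-K)A_K^k\xi|_R^2\Big)^{1/2}\le2.3\,\delta\beta^{-1/2}|\xi|_P .
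 \label{eq:frozen}
\end{align}
Let $J=\lceil\beta\rceil\le2\beta$. For $0\le t-s<J$, the matrix $M_t-M_s$ has norm at most $2\rho$, and rank at most $\beta$ by \eqref{eq:rankone}. So $\|M_t-M_s\|_{\rm F}\le2\rho\sqrt\beta$. Lemma~\ref{lem:compare} and \eqref{eq:sensB}, applied to $M_s$ and $M_t$, give
\begin{align}
 |(K_t-K_s)\xi|_R\le\sqrt{8/7}\cdot\tfrac94\beta^2\cdot2\rho\sqrt\beta\,|\xi|\le4.9\,\delta|\xi| .
 \label{eq:drift}
\end{align}

Cut the time interval into blocks, starting at $t_0$ and at all later times in one residue class modulo $J$. By averaging over the $J$ classes, one of them makes the starting times $s$ satisfy
\begin{align*}
 \sum_s|x_s|_P^2\le|x_{t_0}|_P^2+\beta^2\|x\|^2/J\le|x_{t_0}|_P^2+\beta\|x\|^2 .
\end{align*}
In the block starting at $s$ we have
\begin{align*}
 v_t=(K_s-K)\Big(A_K^{t-s}x_s+\sum_{k=s}^{t-1}A_K^{t-1-k}(Bv_k+d_k)\Big)+(K_t-K_s)x_t .
\end{align*}
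Apply \eqref{eq:frozen} separately to $x_s$ and to each $Bv_k+d_k$, using $|Bv_k+d_k|_P\le|v_k|_R+\beta|d_k|$. Apply \eqref{eq:drift} to the last term. A block has at most $2\beta$ times $k$, so the Cauchy--Schwarz inequality within blocks and the triangle inequality in $\ell_2$ over blocks give
\begin{align*}
 \|v\|_R\le2.3\,\delta\beta^{-1/2}\Big(|x_{t_0}|_P+\sqrt\beta\,\|x\|+\sqrt{2\beta}\,\big(\|v\|_R+\beta\|d\|\big)\Big)+4.9\,\delta\|x\| .
\end{align*}
Since $2.3\sqrt2<3.26$ and $\delta\le1/20$, it follows that
\begin{align}
 0.837\,\|v\|_R\le\delta\big(2.3|x_{t_0}|_P+7.2\|\bar z\|+3.26\beta\|d\|\big).
 \label{eq:v}
\end{align}
Insertion in \eqref{eq:nominal} gives $0.477\|\bar z\|\le0.952|x_{t_0}|_P+1.837\beta^2\|d\|$. Thus $\|\bar z\|\le2|x_{t_0}|_P+4\beta^2\|d\|$, which implies \eqref{eq:gain}. If $d=0$, then \eqref{eq:v} gives $\|v\|_R\le20\delta|x_{t_0}|_P$, and the last claim follows from \eqref{eq:energy}.
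\end{pf*}

\subsection{A destabilizing sequence of rank one updates}
In this subsection the model errors are prescribed. The next one shows that least squares can produce them.

Let $\beta\ge4$ and $\varrho=190\beta^{-5/2}$. Let $q\ge1$ be the largest integer with $3q^2+9q+1\le\beta^2$, and put
\begin{align*}
 H=q^2+3q,\qquad N=3H .
\end{align*}
The indices $h,i,j,r,s$ range over $\{0,\ldots,q-1\}$ in this subsection. The plant $[A\;\;B_0]$ has $L\ge4$ banks, numbered by $\ell$ modulo $L$. Each bank has $q$ delay lines of length $N$:
\begin{align*}
 x_{t+1}(\ell,i,p)=x_t(\ell,i,p-1),\qquad 1\le p\le N,
\end{align*}
where position $p=0$ stands for the input of the line. The matrix $Q$ is diagonal with entries $N+1-p\le\beta^2$. So the plant is in $\mathcal M_\beta$, and $\|[A\;\;B_0]\|=1$. With $e(\ell,i,p)$ denoting the unit state vectors, define
\begin{align*}
 a_{\ell ij}&=q^{-1/2}\sum_r e\big(\ell,\,i,\,H+1+(j-i)q+r\big),\\
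 b_{\ell j}&=q^{-1}\sum_{i,s}e\big(\ell-1,\,i,\,2H+(j-i)q+s\big).
\end{align*}
All these positions lie in $\{1,\ldots,N\}$, and each of the two families is orthonormal. \emph{Stage} $\ell\ge0$ consists of the times $t=\ell H+\tau$ with $0\le\tau<H$. At such a time, let
\begin{align*}
 D_t=-\varrho\sum_{(i,j):\;1\le\tau-iq-j\le q}a_{\ell ij}\,b_{\ell j}^\top .
\end{align*}
Each $j$ occurs at most once in the sum, so $\|D_t\|\le\varrho$. The sum is empty for $\tau=0$ and $\tau=H-1$. When $\tau$ increases by one, only terms with $j\equiv\tau \pmod q$ enter or leave. Hence
\begin{align}
 D_0=0,\qquad D_{t+1}=D_t+a_tb_t^\top,\qquad b_t:=b_{\ell,\,\tau\bmod q},
 \label{eq:D}
\end{align}
for a bounded sequence of vectors $a_t$. The matrix $A+D_t$ is block triangular and nilpotent, so $[A+D_t\;\;B_0]$ has an optimal gain $K_t^0$. Define
\begin{align*}
 x^0_0=e(-1,0,H-1),\qquad u_t^0=K_t^0x_t^0,\qquad x^0_{t+1}=Ax_t^0+B_0u_t^0,\qquad \chi_t=|x_t^0| .
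\end{align*}

\begin{lem}\label{lem:ideal}
There is a constant $C$, depending only on $\beta$, such that for all $t\ge0$
\begin{align}
 \chi_t\ge C^{-1}1.04^{\,t/H},\qquad C^{-1}\le\chi_{t+1}/\chi_t\le C,\qquad |u_t^0|\le C\chi_t .
 \label{eq:growth}
\end{align}
Moreover, $D_tx_t^0=0$ and $b_k^\top x_t^0=0$ whenever $0\le t\le k<LH$.
\end{lem}
\begin{pf}
We show by induction over time that the only nonzero inputs in stage $\ell$ are those of bank $\ell$, that line $i$ receives them at times $\ell H+iq+k$ with $1\le k\le2q-1$, and that they are nonnegative. Let $f_\ell(k)$ be their sum over $i$, extended by zero to other $k$. The initial state fits this pattern with $f_{-1}(1)=1$ and $f_{-1}(k)=0$ otherwise.

Fix $t=\ell H+\tau$ and consider the optimal control problem for the frozen model $[A+D_t\;\;B_0]$, started at $x_t^0$. Call bank $\ell-1$ the source and bank $\ell$ the target. The other banks are uncoupled, so their optimal inputs vanish. Since $L\ge4$ and $N=3H$, the source holds only inputs from stage $\ell-1$ and the target only inputs from stage $\ell$.

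For $\ell'\in\{\ell-1,\ell\}$, give the variable $x_{t'}(\ell',i,p)$ the \emph{phase} $t'-p-\ell'H-iq$. The delay dynamics preserve phase. The coupling $D_t$ feeds target variables of phase $k$ only from source variables of phases $k+r-s$. All nonzero entries of $x_t^0$ in the two banks have phases in $\{1,\ldots,2q-1\}$, while the source inputs still to be chosen have phases at least $H-(q-1)q=4q$. The problem therefore splits as follows:
\begin{itemize}
\item Source variables of phase below $4q$ are fixed by $x_t^0$.
\item Source variables of phase at least $4q$ and target variables of phase above $3q$ affect no other variables. They all vanish if the inputs among them vanish, so that choice is optimal.
\item Each target input of phase at most $3q$ affects only the variables with the same line and phase. These receive fixed contributions from the source.
\end{itemize}
The present input of target line $i$ has phase $k=\tau-iq$. If $k\le3q$, it minimizes $\sum_{p=0}^N(u+o_1+\cdots+o_p)^2$, where $o_p$ is the contribution received at position $p$. The minimizer is $u=-\sum_p(1-\frac p{N+1})o_p$. The contributions occur at $p_{ijr}:=H+1+(j-i)q+r$ with $1\le k-j\le q$, and they equal $-\varrho q^{-3/2}\sum_sf_{\ell-1}(k+r-s)$. The input is therefore
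\begin{align}
 \varrho\, q^{-3/2}\sum_{j:\;1\le k-j\le q}\;\sum_{r,s}\Big(1-\frac{p_{ijr}}{N+1}\Big)f_{\ell-1}(k+r-s).
 \label{eq:input}
\end{align}
This is also valid for $k>3q$, where the sum is empty. It is nonnegative and vanishes unless $1\le k\le2q-1$, which completes the induction.

Let $\phi_\ell=\sum_kf_\ell(k)$. The mean of $p_{ijr}$ over $i$ is at most $H+(q^2+q)/2\le N/2$. Summing \eqref{eq:input} over $i$ and $k$ gives
\begin{align*}
 \phi_\ell\ge\frac{\varrho}{2\sqrt q}\sum_{j,h,r,s}f_{\ell-1}(1+j+h+r-s).
\end{align*}
For $1\le k\le2q-1$, the number of occurrences of $f_{\ell-1}(k)$ in this sum is the coefficient of $X^{k+q-2}$ in $(1+X+\cdots+X^{q-1})^4$. A product of polynomials with nonnegative, symmetric and unimodal coefficients has the same properties \cite{stanley}. So this number is at least the coefficient of $X^{q-1}$, which is $\binom{q+2}3$. Maximality of $q$ gives $\beta^2<3(q+5/2)^2$, and hence
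\begin{align*}
 \frac{\phi_\ell}{\phi_{\ell-1}}\ge\frac{\varrho\sqrt q\,(q+1)(q+2)}{12}
 \ge\frac{190}{12\cdot3^{5/4}}\cdot\frac{\sqrt q\,(q+1)(q+2)}{(q+5/2)^{5/2}}>1.04 .
\end{align*}
The last fraction increases with $q$, so it is enough to evaluate it at $q=1$. By \eqref{eq:input}, the ratio $\phi_\ell/\phi_{\ell-1}$ is also bounded above in terms of $\beta$.

During stage $\ell$, the state holds all the nonzero inputs of stage $\ell-1$, fewer than $2q^2$ in number, and only inputs of stages $\ell-3,\ldots,\ell$. Thus $\phi_{\ell-1}/(\sqrt2q)\le\chi_t\le4\phi_\ell$. Together with $|u_t^0|\le\chi_{t+1}$, this proves \eqref{eq:growth}.

Finally, let $0\le\ell<L$ and $0\le t<(\ell+1)H$. Then bank $\ell-1$ has received inputs only in stage $\ell-1$. The product $b_{\ell j}^\top x_t^0$ involves only the phases $t-(\ell+1)H-jq-s<0$, so it vanishes. This gives the last claim.
\end{pf}

\subsection{Realization by least squares}
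Let $V$ be a matrix whose columns are state vectors, and let $\sigma>0$. Add one idle input for each column of $V$, so that $B=[B_0\;\;0]$. This adds an identity block to $Q$, so $M=[A\;\;B]\in\mathcal M_\beta$. Write $z=(y,c)$, where $c$ is the idle input and $y\in\mathbb R^{n_y}$ collects the state and the other inputs, called \emph{active}. Put $y_t^0=(x_t^0,u_t^0)$.

We use the coordinates $(y,\nu)$, where
\begin{align*}
 \nu=V^\top x+\sigma c .
\end{align*}
Any value of $\nu_t$ can be obtained by the choice of $c_t$. In these coordinates, denote the blocks of $\Sigma_t$ by $Y_t$, $\Sigma_t^{y\nu}$, $\Sigma_t^{\nu y}$, $\Sigma_t^{\nu\nu}$, and those of $\hat\Sigma_t-M\Sigma_t$ by $\Sigma_t^{wy}$, $\Sigma_t^{w\nu}$. The estimation error is
\begin{align}
 M_t-M=[\Psi_t\;\;0]+\Phi_t[V^\top\;\;0\;\;\sigma I],\qquad\text{where}\qquad
 [\Psi_t\;\;\Phi_t]\begin{bmatrix}Y_t&\Sigma_t^{y\nu}\\\Sigma_t^{\nu y}&\Sigma_t^{\nu\nu}\end{bmatrix}
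 =[\Sigma_t^{wy}\;\;\Sigma_t^{w\nu}].
 \label{eq:normal}
\end{align}
We will prescribe inputs and disturbances and check that the resulting estimates are stabilizable. Setting $\epsilon_t:=u_t-K_tx_t$ then gives a run.

\begin{lem}\label{lem:history}
Let $\Sigma_0=I$. There is $Y\succ0$ with the following property. For every $\mu>0$ there is an initial segment $0\le t<t_0$ of a run, with $w_t=0$ and $x_{t_0}=x_0^0$, that brings
\begin{align*}
 Y_{t_0}-Y,\qquad \Sigma_{t_0}^{\nu\nu}-\mu^2I,\qquad \Sigma_{t_0}^{\nu y},\qquad \Sigma_{t_0}^{wy},\qquad \Sigma_{t_0}^{w\nu}
\end{align*}
as close to zero as desired.
\end{lem}
\begin{pf}
Start from $x_0=0$ and wait with zero input. Then pulse the idle inputs one at a time, with amplitudes that make their total contribution to $\Sigma_{t_0}^{\nu\nu}$ equal to $\mu^2I$. So far $y=0$, and from now on we keep $\nu=0$. Send a unit pulse through each line in turn. During this \emph{sweep}, $y$ runs through the $n_y$ unit vectors and the state returns to zero. Finally, use one more pulse to reach $x_0^0$. The sweep and the last pulse contribute a matrix $Y\succ0$ that depends neither on $\mu$ nor on the waiting time.

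The listed matrices are due only to the regularization $\lambda^{t_0}I$, so they tend to zero as the waiting time grows. Since $w=0$, we have $M_t=M(I-\lambda^t\Sigma_t^{-1})$ with $0\preceq I-\lambda^t\Sigma_t^{-1}\prec I$. Hence $\|M_t\|<1$, and $M_t$ is stabilizable throughout.
\end{pf}

In the rest of the paper, time is counted from the end of this segment, so that $t_0=0$.

\begin{pf*}{Proof of Theorem~\ref{thm:lower}(i).}
Take $L=4$, which gives $4qN\le4\beta^3/\sqrt3<3\beta^3$ states. Let the columns of $V$ be the $4q$ orthonormal vectors $b_{\ell j}$. Then $D_tVV^\top=D_t$ and $b_t=Ve_{j(t)}$ for some index $j(t)$.

First we add a small dither to $y^0$. Divide time into windows of length $n_y(n_y^2+1)$. In the window starting at $s$, let $\psi$ consist of $n_y^2+1$ consecutive sweeps, each scaled by its own amplitude. The condition $\sum_t\psi_t(y_t^0)^\top=0$, summed over the window, consists of $n_y^2$ homogeneous linear equations in the amplitudes. Choose a solution of Euclidean norm $\sigma\chi_s$. Then $y^1:=y^0+\psi$ is a trajectory of the undisturbed plant, with
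\begin{align}
 \sum_{t\,\in\,\text{window}}y_t^1(y_t^1)^\top\succeq\sigma^2\chi_s^2I,\qquad |y_t^1-y_t^0|\le C_1\sigma\chi_t .
 \label{eq:dither}
\end{align}
By \eqref{eq:growth}, $C_1$ depends only on $\beta$. We apply the active inputs of $y^1$.

To choose $\nu_t$ and $w_t$, introduce
\begin{align*}
 \Theta_t=\Sigma_t^{\nu y}Y_t^{-1},\qquad \Omega_t=\Sigma_t^{wy}Y_t^{-1},\qquad
 S_t=\Sigma_t^{\nu\nu}-\Theta_t\Sigma_t^{y\nu},\qquad U_t=\Sigma_t^{w\nu}-\Omega_t\Sigma_t^{y\nu}.
\end{align*}
Then \eqref{eq:normal} gives $\Phi_t=U_tS_t^{-1}$ and $\Psi_t=\Omega_t-\Phi_t\Theta_t$. Put $\tilde\nu_t=\nu_t-\Theta_ty_t$, $\tilde w_t=w_t-\Omega_ty_t$ and $g_t=(1+y_t^\top(\lambda Y_t)^{-1}y_t)^{1/2}$. Block elimination in \eqref{eq:data}, using $1-y_t^\top Y_{t+1}^{-1}y_t=g_t^{-2}$, gives
\begin{align}
 \Theta_{t+1}&=\Theta_t+\tilde\nu_ty_t^\top Y_{t+1}^{-1},&
 \Omega_{t+1}&=\Omega_t+\tilde w_ty_t^\top Y_{t+1}^{-1},\label{eq:Theta}\\
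 S_{t+1}&=\lambda S_t+g_t^{-2}\tilde\nu_t\tilde\nu_t^\top,&
 U_{t+1}&=\lambda U_t+g_t^{-2}\tilde w_t\tilde\nu_t^\top.\label{eq:SU}
\end{align}
Define diagonal matrices by $\bar S_0=I$ and $\bar S_{t+1}=\lambda\bar S_t+e_{j(t)}e_{j(t)}^\top$, so that $\lambda^tI\preceq\bar S_t\preceq(1-\lambda)^{-1}I$. By \eqref{eq:D}, the bounded sequence $\bar w_t:=D_tb_t+(\bar S_{t+1})_{j(t)j(t)}\,a_t$ satisfies
\begin{align}
 D_{t+1}V\bar S_{t+1}=\lambda D_tV\bar S_t+\bar w_te_{j(t)}^\top .
 \label{eq:target}
\end{align}
Now choose
\begin{align*}
 \nu_t=\Theta_ty_t+\mu g_te_{j(t)},\qquad w_t=\Omega_ty_t+\mu g_t\bar w_t .
\end{align*}

Below, constants in $O(\cdot)$ may depend on $\beta$, $\lambda$ and $\sigma$, but not on $t$ or on the small parameter $\mu$. Use Lemma~\ref{lem:history} with accuracy $\mu^3$. Then \eqref{eq:SU} and \eqref{eq:target} give
\begin{align*}
 S_t=\mu^2\bar S_t+O(\mu^3\lambda^t),\qquad U_t=\mu^2D_tV\bar S_t+O(\mu^3\lambda^t),
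\end{align*}
so $\Phi_t=D_tV+O(\mu)$.

We claim that $|w_t|\le\sqrt\mu\,\chi_t$ for all $t$ when $\mu$ is small. Suppose that this holds before time $t$. Since $A^N=0$, \eqref{eq:growth} gives $y_k=y_k^1+O(\sqrt\mu\,\chi_k)$ for $k\le t$. It follows that $\|Y_k^{-1}\|=O(\chi_k^{-2})$ for $k\le t$. Indeed, in the first window we use $Y_k\succeq\lambda^kY_0$, and later we apply \eqref{eq:dither} to the last completed window. Thus $g_k=O(1)$ for $k\le t$, and the increments in \eqref{eq:Theta} are $O(\mu/\chi_k)$ for $k<t$. Since $\sum_k1/\chi_k$ is finite, $\Theta_t$ and $\Omega_t$ are $O(\mu)$. Hence $w_t=O(\mu\chi_t)$, which closes the induction for small $\mu$. We also get $\Psi_t=O(\mu)$.

Let $\sigma\to0$, with $\mu$ sufficiently small for each $\sigma$. By \eqref{eq:normal} and \eqref{eq:dither}, uniformly in $t\ge0$,
\begin{align*}
 \big\|M_t-[A+D_t\;\;B_0\;\;0]\big\|\to0,\qquad |y_t-y_t^0|/\chi_t\to0,\qquad |w_t|/\chi_t\to0 .
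\end{align*}
The limiting models are stabilizable and finite in number. So for small $\sigma$ all $M_t$ are stabilizable, and \eqref{eq:error} holds because $\varrho<\rho$. The active rows of $K_t$ tend uniformly to $K_t^0$, so $|B\epsilon_t|/\chi_t\to0$ uniformly. Since $|x_t|/\chi_t\to1$ uniformly, the statement follows from \eqref{eq:growth}.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:lower}(ii).}
Put $T=LH$. By \eqref{eq:growth}, we can fix $L\ge4$ so large that $\chi_{T-1}^2>\Gamma(\beta^2+1)$. Let $V=[b_0\;\ldots\;b_{T-1}]$, with columns numbered from zero. For $0\le t<T$, apply the active input $u_t^0$ together with
\begin{align*}
 w_t=D_tx_t+\sigma^2a_t,\qquad c_t=\sigma e_t-\sigma^{-1}\sum_{k=t}^{T-1}(b_k^\top x_t)e_k .
\end{align*}
Since $D_tx_t^0=0$, we have $x_t=x_t^0+O(\sigma^2)$ and $w_t=O(\sigma^2)$ as $\sigma\to0$. Since $b_k^\top x_t^0=0$ for $k\ge t$, we also have $c_t=O(\sigma)$. The definition of $\nu$ and \eqref{eq:D} give
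\begin{align}
 \nu_t=\sigma^2e_t+\sum_{k<t}(b_k^\top x_t)e_k,\qquad w_t=[a_0\;\ldots\;a_{T-1}]\,\nu_t .
 \label{eq:triangular}
\end{align}

Precede these data by the segment from Lemma~\ref{lem:history}. As the matrices listed there tend to zero, the solution $(\Psi_t,\Phi_t)$ of \eqref{eq:normal} tends, for each $0\le t\le T$, to the minimizer of
\begin{align*}
 \tr(\Psi Y\Psi^\top)+\mu^2\|\Phi\|_{\rm F}^2+\sum_{k=0}^{t-1}\lambda^{-k-1}|w_k-\Psi y_k-\Phi\nu_k|^2 .
\end{align*}
By \eqref{eq:triangular}, the vectors $\nu_0,\ldots,\nu_{t-1}$ have the same span as $e_0,\ldots,e_{t-1}$. So the columns of the minimizing $\Phi$ with index at least $t$ vanish. In the remaining variables the criterion is strictly convex even for $\mu=0$, where it takes the value zero at $\Psi=0$, $\Phi=[a_0\;\ldots\;a_{t-1}\;\;0]$. The minimizer therefore tends to this point as $\mu\to0$. At this point $\Phi V^\top=D_t$.

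Choose first $\sigma$ small, then $\mu$ small, and then the accuracy in Lemma~\ref{lem:history}. By \eqref{eq:normal}, this makes $M_t$ arbitrarily close to $[A+D_t\;\;B_0\;\;0]$ for $0\le t\le T$. These estimates are then stabilizable and within $\rho$ of $M$, and $K_tx_t$ is arbitrarily close to $(u_t^0,0)$. So we can arrange that
\begin{align*}
 \sum_{t=0}^{T-1}\left(|w_t|^2+|\epsilon_t|^2\right)\le1,\qquad |x_{T-1}|^2>\Gamma(\beta^2+1).
\end{align*}
As $|x_0^0|_P^2\le\beta^2$, the claimed inequality follows. For $t\ge T$, take $\epsilon_t=0$ and $w_t=(M_T-M)z_t$. By \eqref{eq:rankone} the estimate stays at $M_T$, so \eqref{eq:error} holds for all $t\ge0$.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:margin}.}
Theorem~\ref{thm:upper} gives the lower bound. If some $\rho\ge200\beta^{-5/2}$ were admissible, the plant in Theorem~\ref{thm:lower}(i) would satisfy \eqref{eq:admissible} for some $\gamma$. The run with $\eta=1/(2\gamma)$ would then have $\sum_{t\ge t_0}|x_t|^2\le\frac43\gamma^2|x_{t_0}|_P^2$, which contradicts its divergence.
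\end{pf*}

\end{document}
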